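# Compounded Momentum Coefficient for Stochastic Lipschitz Optimization: All but Finitely Many Iterates Are Approximately Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Momentum Coefficient (AMoC) of Rashidi et al. strengthens or weakens momentum according to the inner product of the gradient with the last update. We show that this signal can replace the learning rate and its schedule. In our variant, AMoC-C, each coefficient rescales all future steps. The method uses one stochastic gradient per iteration and constant hyperparameters, set from a tolerance $\varepsilon$ and a second-moment bound $G^2$.

On every $G$-Lipschitz loss that is bounded below, its iterates converge almost surely to an $\varepsilon$-stationary point. For every $\delta>0$, the expected number of iterates in the *entire infinite run* that are not $(\delta,\varepsilon)$-Goldstein stationary is $O(G^2\Delta/(\delta\varepsilon^3))$, plus a warm-up term logarithmic in the initial step length. Here $\Delta$ is the initial gap plus a term proportional to that length. This is the order previously known for finding a single such point.

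Despite persistent noise, convergence is asymptotically linear when $\varepsilon$ is small enough and the limit is a sharp local minimizer of a semialgebraic loss, a minimizer of a sharp weakly convex loss, or any local minimizer of a piecewise linear loss. In the first two cases the exponent has optimal order when $\varepsilon$ is comparable to the sharpness.

**Keywords:** Adaptive Momentum · Stochastic Optimization · Non-smooth Non-convex Optimization · Linear Convergence

## 1 Introduction

Gradient descent with exact gradients and step $1/L$ on an $L$-smooth loss satisfies $\sum_{t=1}^\infty\|\nabla f(\theta_t)\|^2\le 2L(f(\theta_1)-\inf f)$. This controls the whole run: only a bounded number of iterates can have a large gradient, however long the method continues.

With noisy gradients and non-smooth losses, the standard guarantees say less. They fix a horizon, tune the learning rate, and show that a randomly selected point is nearly stationary [8, 10, 14]. A constant learning rate keeps the iterates fluctuating, while a summable schedule can stop them too early. On general Lipschitz losses, the subgradient method may fail to converge even without noise [25].

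Rashidi et al. [24] proposed reading the local geometry from the inner product between the gradient and the previous update, and using it to set the momentum coefficient. Their experiments include neural network training. Their theorem concerns smooth convex losses with exact gradients and sufficiently weak adaptation, and gives a rate of the same order as Heavy Ball. It leaves open what the inner product can provably achieve in noisy non-convex problems.

We answer this question for a variant, AMoC-C, in which the coefficients *compound*: their product is the length scale of the next step. For Lipschitz losses that are bounded below, and unbiased gradients with a known second-moment bound, we prove the following.

1. The trajectory has finite expected length and converges almost surely to a point with a Clarke subgradient of norm at most the chosen tolerance $\varepsilon$.
2. The radii at which the iterates become $\varepsilon$-stationary in Goldstein's sense are *summable* over the infinite run. Up to a warm-up term, the expected total number of non-stationary iterates has the order known for finding one stationary point.
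3. At the sharp or piecewise linear minimizers specified in section 6, and for small enough $\varepsilon$, convergence is asymptotically linear. On sharp convex losses this happens almost surely from every starting point.

These statements concern the raw iterates, with no restarts, averaging, stopping test or function values. Some change to AMoC is necessary, because with a constant learning rate its radii need not be summable (Proposition 1).

Section 2 gives the setting and section 3 the algorithm. Section 4 contains the convergence analysis, and section 5 discusses earlier work. Section 6 treats particular classes of losses and compares with other methods. Proofs are in the Appendix.

## 2 Background

We consider a $G$-Lipschitz loss $f:\mathbb R^D\to\mathbb R$ with $f^*=\inf f>-\infty$. It is differentiable almost everywhere. At almost every point $y$, an oracle uses fresh randomness to return a vector $g$ with

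$$\mathbb E\,g=\nabla f(y),\qquad \mathbb E\|g\|^2\le G^2. \tag{1}$$

These assumptions hold throughout, and we fix a tolerance $\varepsilon\in(0,G]$.

**AMoC.** With learning rate $\eta$, and bars denoting normalized vectors, the method of [24] is

$$\gamma_t=\mu(1-\beta\,\bar g_t\cdot\bar d_t),\qquad d_{t+1}=\gamma_td_t-\eta g_t,\qquad \theta_{t+1}=\theta_t+d_{t+1}. \tag{2}$$

**Stationarity.** Let $\partial f$ be the Clarke subdifferential. A point $\theta$ is *$\varepsilon$-stationary* if $\partial f(\theta)$ contains a vector of norm at most $\varepsilon$, and *stationary* if it contains $0$. It is *$(\delta,\varepsilon)$-stationary* [15, 27] if the compact convex set

$$\partial_\delta f(\theta)=\operatorname{conv}\bigcup_{\|y-\theta\|\le\delta}\partial f(y)$$

contains a vector of norm at most $\varepsilon$.

**Goldstein radius.** Define

$$R(\theta)=\inf\{\delta\ge0:\ \theta\text{ is }(\delta,\varepsilon)\text{-stationary}\}.$$

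If $\delta<R(\theta)$, the normalized shortest vector $e$ of $\partial_\delta f(\theta)$ satisfies

$$\xi\cdot e>\varepsilon\qquad\text{for all }\xi\in\partial_\delta f(\theta). \tag{3}$$

The mean value theorem then gives $f(\theta-\delta e)\le f(\theta)-\varepsilon\delta$, so $R$ is finite. By inclusion of balls, $R$ is 1-Lipschitz. By upper semicontinuity of $\partial f$, it vanishes exactly at the $\varepsilon$-stationary points.

## 3 Compounded Momentum Coefficient

We store the update as $d_t=r_tu_t$, where $r_t>0$ is a length and $u_t$ lies in the unit ball. Let $\Pi$ be the projection onto that ball, and set

$$b=\frac{\varepsilon}{64G},\qquad \beta=\frac bG,\qquad \mu=\frac1{1+4b^2}. \tag{4}$$

**Algorithm 1: AMoC-C (Compounded AMoC)**

1. Choose $\theta_1$ and $r_1>0$, and set $u_1=0$.
2. For $t=1,2,\dots$:
   - Set $d_t=r_tu_t$ and $\theta_{t+1}=\theta_t+d_t$.
   - Independently draw $s_t$ uniformly from $[0,1]$ and $z_t$ uniformly from the unit ball.
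   - Query a stochastic gradient $g_t$ at $y_t=\theta_t+s_td_t+b\,r_tz_t$.
   - Set $\gamma_t=\mu\max\{1-\beta\,g_t\cdot u_t,\ 1/2\}$.
   - Set $r_{t+1}=\gamma_tr_t$ and $u_{t+1}=\Pi(u_t-\beta g_t)$.

When the projection is inactive, the update reads

$$d_{t+1}=\gamma_td_t-\eta_tg_t,\qquad \eta_t=\beta r_1\prod_{s\le t}\gamma_s .$$

This is the momentum recursion in (2), with the product of the past coefficients as its learning rate.

Two further changes make the inner product reliable under noise. The gradient is not divided by its own norm, which would introduce bias. It is also taken at a random point along the update, as in [8, 27], with a small perturbation to handle non-differentiability [13].

As a result, $-g_t\cdot d_t$ is an almost unbiased estimate of the decrease of the loss. The quantity $r_t/(\mu\beta)$ acts as an account that is credited with this decrease and pays a fee proportional to $r_t$ at each step. The loss can fund only a finite total of fees, so the trajectory has finite length. Where a descent direction persists, the account grows exponentially, so the trajectory does not stop early.

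## 4 Convergence Analysis

Let $\mathcal F_t$ be the history before $s_t,z_t,g_t$ are drawn, and let $\mathbb E_t$ be the corresponding conditional expectation. Note that $\theta_{t+1}$ is $\mathcal F_t$-measurable. Write

$$m_t=\mathbb E_tg_t,\qquad \Delta=f(\theta_1)-f^*+65G^2r_1/\varepsilon .$$

The letter $C$ denotes a universal constant. We have not optimized any constants.

The first two lemmas formalize the two effects described above.

**Lemma 1.** *For every $t$,*

$$\mathbb E_t\Big[f(\theta_{t+1})+\frac{r_{t+1}}{\mu\beta}\Big]\le f(\theta_t)+\frac{r_t}{\mu\beta}-\frac32\,bG\,r_t. \tag{5}$$

*Consequently $\mathbb E\sum_t r_t\le43\Delta/\varepsilon$, and $\theta_t$ converges almost surely to a point $\theta_\infty$.*

**Lemma 2.** *For $\|e\|\le1$, let $\Phi_t(e)=\log r_t-\frac12\|u_t+e\|^2$. Then*

$$\Phi_{t+1}(e)-\Phi_t(e)\ge\beta\,g_t\cdot e-\tfrac32\beta^2\|g_t\|^2-4b^2. \tag{6}$$

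*Proof.* See appendix A.1.

We apply Lemma 2 to directions that change along the trajectory. They appear only in the analysis.

**Definition.** *A test sequence is an adapted sequence $(v_t,w_t)\in\mathbb R^D\times\mathbb R$, with deterministic first term, such that*

$$\|v_t\|\le w_t,\qquad \|v_{t+1}-v_t\|\le r_t,\qquad |w_{t+1}-w_t|\le r_t .$$

*Its alignment is $A_t=m_t\cdot v_t+4Gr_t$.*

**Lemma 3.** *If a test sequence satisfies $A_t\ge\varepsilon w_t$ for all $t$, then*

$$\mathbb E\sum_{t=1}^\infty w_t\le\frac{CG^2}{\varepsilon^2}\Big[\frac\Delta\varepsilon+w_1\log\Big(1+\frac{w_1}{r_1}\Big)\Big]. \tag{7}$$

*Proof.* See appendix A.2.

The logarithm in (7) is paid only once, even if the method repeatedly slows almost to a halt and has to speed up again. This gives the main theorem.

**Theorem 1.** *Let $f$ be $G$-Lipschitz and bounded below, and assume (1). For any $\theta_1$ and $r_1>0$, the iterates of AMoC-C with parameters (4) converge almost surely to an $\varepsilon$-stationary point, and*

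$$\mathbb E\sum_{t=1}^\infty R(\theta_t)\le\frac{CG^2}{\varepsilon^2}\Big[\frac\Delta\varepsilon+R(\theta_1)\log\Big(1+\frac{R(\theta_1)}{r_1}\Big)\Big]. \tag{8}$$

*Moreover, for every $\delta>0$,*

$$\mathbb E\,\#\{t\ge1:\ \theta_t\text{ is not }(\delta,\varepsilon)\text{-stationary}\}\le\frac{CG^2\Delta}{\delta\varepsilon^3}+\frac{CG^2}{\varepsilon^2}\log\Big(1+\frac\delta{r_1}\Big). \tag{9}$$

*Proof.* See appendix A.3.

The bounds do not depend on the dimension, and the algorithm uses neither $\delta$ nor the initial gap. A very small $r_1$ makes $\Delta$ essentially equal to that gap and costs only the logarithm.

If $B$ denotes the right side of (9), a uniformly chosen iterate among the first $N$ is $(\delta,\varepsilon)$-stationary with probability at least $1-B/N$. The leading term of (9) therefore cannot be improved in the parameter range covered by the lower bound of [8], which derives from [3].

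The second theorem gives a faster rate when a test sequence also measures the remaining loss.

**Theorem 2.** *Let $(v_t,w_t)$ be a test sequence, $c\in\mathbb R$ and $M\ge1$. Let $\mathcal A$ be the event that, for all sufficiently large $t$,*

$$f(\theta_t)\ge c\qquad\text{and}\qquad A_t\ge\max\Big\{\varepsilon w_t,\ \frac{f(\theta_t)-c}{M}\Big\}.$$

*Then, almost surely on $\mathcal A$,*

$$\limsup_{t\to\infty}\frac1t\log\|\theta_t-\theta_\infty\|\le-\frac{b^2}{390M}. \tag{10}$$

*Proof.* See appendix A.4.

Section 6 verifies this condition for several classes of losses.

## 5 Related Work

We discuss three lines of work.

### 5.1 Inner Product Feedback

Adapting steps to the agreement of successive directions goes back to Kesten [18]. Multiplicative rules appear in [2, 5], and our coefficient is taken from [24]. The closest convergence result that we know is by Plakhov and Cruz [23]. They show that a multiplicative sign rule for one-dimensional root finding converges almost surely to an approximate root.

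Treating a step length as a gambler's wealth comes from coin betting [22], and separating length from direction comes from [9]. Lemma 2 combines the standard inequalities for these two components. Lemma 3 is related to dynamic regret bounds for unbounded comparators [17]. Our addition is to tie the motion of the comparator to the method's own step length, which the loss in turn controls. A fee proportional to distance also underlies the finite-length results for deterministic methods with dry friction [1].

### 5.2 Non-smooth Non-convex Optimization

Zhang et al. [27] gave finite-time guarantees for Goldstein stationarity. Cutkosky, Mehta and Orabona [8] obtained the optimal stochastic order $G^2\Delta/(\delta\varepsilon^3)$ by choosing updates with an online learner. Our update of $u_t$ is their clipped momentum. Their guarantee concerns a randomly selected average from a tuned finite run.

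Tuning can be removed by search for smooth losses [4, 19], and a parameter-free anytime method for Goldstein stationarity was recently proposed in [28]. We do not claim freedom from tuning as new in itself. The contribution of Theorem 1 is its control of the entire trajectory.

For the stochastic subgradient method, stationarity of limit points is known under tameness and boundedness assumptions [12]. We know of no earlier stochastic gradient method shown to have convergent iterates and summable Goldstein radii on all Lipschitz losses that are bounded below.

### 5.3 Linear Convergence

With exact oracles, growth conditions on Goldstein subgradients have been used to explain nearly linear convergence [20, 21]. Our radius $R$ is a relative of the Goldstein modulus of [20].

With noise, geometrically decaying steps give linear rates on sharp convex problems [26]. They also give local, nearly linear rates with high probability on sharp weakly convex problems [11]. Our rates are asymptotic, whereas those are finite-time bounds. On the other hand, ours need no schedule, hold almost surely on the event that the limit has the stated type, and cover losses that are not weakly convex.

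## 6 Consequences for Particular Losses

The algorithm and the assumptions of section 2 are unchanged throughout this section.

### 6.1 Smooth and Weakly Convex Functions

A loss is *$L$-weakly convex*, for $L>0$, if $f+\frac L2\|\cdot\|^2$ is convex. The usual goal for such a loss is to come close to a point with a small subgradient [10].

**Corollary 1.** *In each case below, the expected number of exceptional iterates in the infinite run is at most*

$$\frac{CG^2L\Delta}{\varepsilon^4}+\frac{CG^2}{\varepsilon^2}\log\Big(1+\frac{\varepsilon}{Lr_1}\Big).$$

*(a) The gradient is $L$-Lipschitz, and $\theta_t$ is exceptional if $\|\nabla f(\theta_t)\|>2\varepsilon$.*

*(b) The loss is $L$-weakly convex, and $\theta_t$ is exceptional if no $4\varepsilon$-stationary point lies within distance $2\varepsilon/L$ of it.*

*Proof.* See appendix A.5.

### 6.2 Sharp Minima

A point $\theta^*$ is an *$\alpha$-sharp local minimizer* if $f(\theta)\ge f(\theta^*)+\alpha\|\theta-\theta^*\|$ near $\theta^*$. The loss is *$\alpha$-sharp* if its set $\Theta^*$ of minimizers is nonempty and $f-f^*\ge\alpha\operatorname{dist}(\cdot,\Theta^*)$.

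**Corollary 2.** *Let $\alpha\ge2\varepsilon$. The bound*

$$\limsup_{t\to\infty}\frac1t\log\|\theta_t-\theta_\infty\|\le-\frac{\varepsilon^2}{CG^2} \tag{11}$$

*holds almost surely*

*(a) on the event that $\theta_\infty$ is an $\alpha$-sharp local minimizer, if $f$ is semialgebraic;*

*(b) on the event that $\theta_\infty\in\Theta^*$, if $f$ is weakly convex and $\alpha$-sharp.*

*If $f$ is convex and $\alpha$-sharp, the event in (b) has probability one.*

*Proof.* See appendix A.5.

### 6.3 Piecewise Linear Functions

Suppose that $f$ is affine on each of finitely many convex polyhedra covering $\mathbb R^D$. An example is the empirical $\ell_1$ or hinge loss of a ReLU network, as a function of the weights of one layer. The set $\partial f(\theta)$ then takes finitely many values, so

$$\alpha_f=\inf\{\operatorname{dist}(0,\partial f(\theta)):\ 0\notin\partial f(\theta)\}>0.$$

**Corollary 3.** *If $f$ is piecewise linear and $\varepsilon<\alpha_f$, then $\theta_\infty$ is almost surely stationary. There is a constant $\lambda>0$, depending only on $f$, $G$ and $\varepsilon$, such that*

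$$\limsup_{t\to\infty}\frac1t\log\|\theta_t-\theta_\infty\|\le-\lambda$$

*almost surely on the event that $\theta_\infty$ is a local minimizer, isolated or not.*

*Proof.* See appendix A.5.

### 6.4 Comparison with Other Methods

Let $\varepsilon<\alpha\le G$ and $f_c(\theta)=\alpha|\theta-c|$ on $\mathbb R$. Let the oracle return $\pm G$ with mean $\alpha\operatorname{sign}(\theta-c)$. Here $R(\theta)=|\theta-c|$.

**Proposition 1.** *(a) Consider $d_{t+1}=\gamma_td_t-\eta_tg_t$ and $\theta_{t+1}=\theta_t+d_{t+1}$, with $d_1=0$, predetermined $\eta_t\ge0$, and arbitrary adaptive coefficients $|\gamma_t|\le\bar\gamma$. If $\bar\gamma<1$ or $\sum_t\eta_t=\infty$, there is a $c$ for which $\sum_tR(\theta_t)=\infty$ on every run.*

*(b) For any algorithm with one oracle call per iteration and any $\lambda>\alpha^2/G^2$, there is a $c$ for which, with positive probability, $|\theta_t-c|>\exp(-\lambda t)$ infinitely often.*

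*Proof.* See appendix A.6.

Part (a) covers SGD, Heavy Ball and Nesterov's method with constant momentum below one and any predetermined schedule. It also covers (2) with a constant positive learning rate. Part (b) is the classical limit for noisy bisection [6]. It shows that (11) has the best possible order when $\varepsilon$ is comparable to $\alpha$.

## 7 Conclusions

When its coefficients are compounded, the inner product rule of AMoC raises and lowers the step length without a schedule. On Lipschitz losses that are bounded below, with unbiased gradients of bounded second moment, this gives convergent iterates with summable Goldstein radii. It also gives linear convergence at the minimizers described in section 6.

The method needs $G$ and a fixed tolerance. Theorem 1 bounds the number of exceptional iterates but does not say when they occur. On non-convex losses, we do not prove that the limit is a local minimizer. Our constants are large, and practical performance remains to be tested.

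## A Proofs

Since $r_t>0$, the query point $y_t$ has a density conditionally on $\mathcal F_t$. Hence $m_t=\mathbb E_t\nabla f(y_t)$ and $\mathbb E_t\beta^2\|g_t\|^2\le b^2$. We also use

$$b\le\tfrac1{64},\qquad \mu\ge0.99,\qquad \beta\varepsilon=64b^2,\qquad \|y_t-\theta_t\|\le2r_t,\qquad r_{t+1}\ge\tfrac\mu2r_t .$$

### A.1 Proofs of Lemmas 1 and 2

Put $x=\beta g_t\cdot u_t$. For all real $x$,

$$\max\{1-x,\tfrac12\}\le1-x+\tfrac12x^2,\qquad \log\max\{1-x,\tfrac12\}\ge-x-x^2. \tag{12}$$

The first inequality follows from $1-x+\frac12x^2=\frac12+\frac12(1-x)^2$. For the second, $\log(1-x)+x+x^2$ has derivative $x(1-2x)/(1-x)$, so its minimum on $(-\infty,\frac12]$ is $0$. For $x>\frac12$, use $\log2<\frac34$.

*Lemma 1.* Given $\mathcal F_t$, let $\tilde f(\theta)=\mathbb E_zf(\theta+br_tz)$, with $z$ uniform in the unit ball. This function is continuously differentiable, its gradient is the corresponding average of $\nabla f$, and $|\tilde f-f|\le bGr_t$. Integrating over $s_t$ gives

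$$m_t\cdot d_t=\tilde f(\theta_{t+1})-\tilde f(\theta_t)\ge f(\theta_{t+1})-f(\theta_t)-2bGr_t .$$

By (12) and the identity $1/\beta=1/(\mu\beta)-4bG$,

$$\mathbb E_t\frac{r_{t+1}}{\mu\beta}\le\frac{r_t}\beta-m_t\cdot d_t+\frac12bGr_t=\frac{r_t}{\mu\beta}-m_t\cdot d_t-\frac72bGr_t .$$

These two inequalities give (5). Summing (5), and using $f\ge f^*$ and $1/(\mu\beta)\le65G^2/\varepsilon$, yields

$$\mathbb E\sum_tr_t\le\frac{2\Delta}{3bG}\le\frac{43\Delta}{\varepsilon}.$$

Since $\|d_t\|\le r_t$, the iterates converge almost surely. ∎

*Lemma 2.* The point $-e$ lies in the unit ball, so $\|u_{t+1}+e\|\le\|u_t+e-\beta g_t\|$. Therefore

$$\tfrac12\|u_t+e\|^2-\tfrac12\|u_{t+1}+e\|^2\ge x+\beta g_t\cdot e-\tfrac12\beta^2\|g_t\|^2 .$$

By (12), $\log(r_{t+1}/r_t)\ge-4b^2-x-\beta^2\|g_t\|^2$. Adding the two inequalities cancels $x$ and gives (6). ∎

### A.2 Proof of Lemma 3

Let $K=100/b^2$ and $h(z)=\log(1+\exp z)$. On the convex cone $\|v\|\le w$, define

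$$\Psi_t(v,w)=w\,h\big(\log(w/K)-\Phi_t(v/w)\big),\qquad \Psi_t(0,0)=0.$$

This function is continuous and nonnegative. For $w>0$ it equals $w\log(1+\zeta)$, where

$$\zeta=\frac{w}{Kr_t}\exp\big(\tfrac12\|u_t+v/w\|^2\big),\qquad \frac w{Kr_t}\le\zeta\le\frac{7.4\,w}{Kr_t}. \tag{13}$$

*Step 1: updating the algorithm.* Since $0\le h'\le1$ and $h''\le\frac14$, for every real $a$ and $k\ge0$ we have

$$h(z+a+k)\le h(z)+h'(z)a+a^2/8+k .$$

Suppose $w_t>0$. Use Lemma 2, the monotonicity of $h$, and this inequality with $a=-\beta g_t\cdot v_t/w_t$ and $k=\frac32\beta^2\|g_t\|^2+4b^2$. We obtain

$$\mathbb E_t\Psi_{t+1}(v_t,w_t)\le\Psi_t(v_t,w_t)-p_t\,\beta m_t\cdot v_t+6b^2w_t, \tag{14}$$

where $p_t=\zeta/(1+\zeta)$ is evaluated at $(v_t,w_t)$. By (13), $p_tw_t\ge w_t-Kr_t$. If $w_t=0$, both statements hold with $p_t=0$.

The hypothesis says that $\beta m_t\cdot v_t\ge64b^2w_t-4br_t$. Hence

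$$p_t\,\beta m_t\cdot v_t\ge64b^2w_t-(6400+4b)r_t. \tag{15}$$

*Step 2: updating the test sequence.* For $w>0$, write $e=v/w$ and let $\zeta$ be as in (13) at time $t+1$. Differentiation gives

$$\nabla_v\Psi_{t+1}=\frac{\zeta}{1+\zeta}(u_{t+1}+e),$$

$$\partial_w\Psi_{t+1}=\log(1+\zeta)+\frac\zeta{1+\zeta}\big(1-(u_{t+1}+e)\cdot e\big).$$

Their magnitudes are at most $2\zeta$ and $4\zeta$. On the segment from $(v_t,w_t)$ to $(v_{t+1},w_{t+1})$ we have $w\le w_t+r_t$. Using $r_{t+1}\ge\mu r_t/2$, we get

$$\Psi_{t+1}(v_{t+1},w_{t+1})-\Psi_{t+1}(v_t,w_t)\le6r_t\,\frac{7.4(w_t+r_t)}{Kr_{t+1}}\le b^2(w_t+r_t). \tag{16}$$

*Step 3: summation.* Combining (14)–(16) gives

$$\mathbb E_t\Psi_{t+1}(v_{t+1},w_{t+1})+57b^2w_t\le\Psi_t(v_t,w_t)+6401\,r_t .$$

All terms are nonnegative, and by induction their expectations are finite. Sum over $t$. The bound $\Psi_1(v_1,w_1)\le w_1\log(1+w_1/r_1)$ and Lemma 1 give (7). ∎

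### A.3 Proof of Theorem 1

Let $\rho$ be any 1-Lipschitz function with $0\le\rho\le R$. We construct a test sequence satisfying

$$A_t\ge\varepsilon w_t,\qquad \rho(\theta_t)/15\le w_t\le\rho(\theta_t). \tag{17}$$

It averages the directions from (3) over a trailing part of the trajectory.

*Construction.* If $R(\theta)>0$, let $e(\theta)$ be the vector in (3) for $\delta=\frac23R(\theta)$. Otherwise let $e(\theta)=0$. This map is Borel, because the shortest vector of an upper semicontinuous map with compact convex values is Borel.

Put $S_t=\sum_{s<t}r_s$. Let $X(\sigma)$ be the piecewise linear curve with $X(S_t)=\theta_t$, extended by $X(\sigma)=\theta_1$ for $\sigma\le0$. This curve is 1-Lipschitz, so $\sigma\mapsto\sigma+\rho(X(\sigma))/4$ has difference quotients in $[\frac34,\frac54]$. There is therefore a unique $a_t\le S_t$ with

$$a_t+\rho(X(a_t))/4=S_t ,$$

and $\frac45r_t\le a_{t+1}-a_t\le\frac43r_t$. Define

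$$\lambda_t=S_t-a_t,\qquad v_t=\frac13\int_{a_t}^{S_t}e(X(\sigma))\,d\sigma,\qquad w_t=\frac{\lambda_t}3 .$$

These quantities depend only on the curve up to $S_t$, so they are adapted. We have $\|v_t\|\le w_t$, and both increments are at most $\frac13(1+\frac43)r_t\le r_t$ in magnitude. Thus $(v_t,w_t)$ is a test sequence.

*Verification of (17).* Since $\rho(X(a_t))=4\lambda_t$, every $\sigma\in[a_t,S_t]$ satisfies

$$3\lambda_t\le\rho(X(\sigma))\le5\lambda_t .$$

Taking $\sigma=S_t$ gives the bounds on $w_t$.

If $2r_t\le\lambda_t$, then for all such $\sigma$,

$$\|y_t-X(\sigma)\|\le2\lambda_t\le\tfrac23R(X(\sigma)).$$

By (3), $\nabla f(y_t)\cdot e(X(\sigma))\ge\varepsilon$, and hence $m_t\cdot v_t\ge\varepsilon w_t$.

If $2r_t>\lambda_t$, then $w_t<r_t$, so $m_t\cdot v_t\ge-Gw_t\ge\varepsilon w_t-2Gr_t$. In both cases $A_t\ge\varepsilon w_t$.

*Conclusion.* Lemma 3 with $\rho=R$ gives (8). In particular $R(\theta_t)\to0$ almost surely, so $R(\theta_\infty)=0$ by continuity.

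For (9), take $\rho=\min\{R,\delta\}$. Every iterate that is not $(\delta,\varepsilon)$-stationary has $w_t\ge\delta/15$, and $w_1\le\delta$. Dividing (7) by $\delta/15$ finishes the proof. ∎

### A.4 Proof of Theorem 2

Define the discounted length by $\ell_0=0$ and $\ell_t=(1-b^2)\ell_{t-1}+r_t$. By Lemma 1, both $r_t$ and $\ell_t$ are almost surely bounded. Put $F_t=f(\theta_t)-c$, and call time $t$ *slow* if $F_t>M\varepsilon\ell_t$. For a sequence $x_t$, write

$$\langle x_t\rangle=\limsup_{n\to\infty}\frac1n\sum_{t\le n}x_t .$$

*Step 1: on $\mathcal A$, slow times have upper density at most $\frac12$.* For $t\ge2$, the inequality $1-x\le-\log x$ gives

$$\frac{r_t}{\ell_t}=1-\frac{(1-b^2)\ell_{t-1}}{\ell_t}\le\log\frac{\ell_t}{\ell_{t-1}}-\log(1-b^2).$$

Hence $\langle r_t/\ell_t\rangle\le1.01b^2$.

Let $N_t=w_t+\ell_t$ and $e_t=v_t/N_t$, so that $\|e_t\|\le1$. Then

$$\|e_{t+1}-e_t\|\le\frac{\|v_{t+1}-v_t\|+|N_{t+1}-N_t|}{N_{t+1}}\le\frac{2r_t/\ell_t+b^2}{1-b^2}+\frac{r_{t+1}}{\ell_{t+1}} .$$

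It follows that $\langle\|e_{t+1}-e_t\|\rangle\le5b^2$.

Put $Z_t=\Phi_{t+1}(e_t)-\Phi_t(e_t)$. Each $\Phi_t$ is 2-Lipschitz on the unit ball and is at most $\log r_t$. Telescoping therefore gives $\langle Z_t\rangle\le10b^2$.

Since $|Z_t|\le3+\beta\|g_t\|$, the martingale differences $Z_t-\mathbb E_tZ_t$ have bounded second moments. Their averages tend to zero almost surely, by the strong law for martingales. Lemma 2 gives $\mathbb E_tZ_t\ge\beta m_t\cdot e_t-5.5b^2$. Consequently, almost surely,

$$\Big\langle\frac{\beta A_t}{N_t}\Big\rangle\le\langle\beta m_t\cdot e_t\rangle+4b\Big\langle\frac{r_t}{\ell_t}\Big\rangle\le16b^2. \tag{18}$$

On $\mathcal A$, the terms on the left are eventually nonnegative. At large slow times, $A_t\ge\varepsilon\max\{w_t,\ell_t\}\ge\varepsilon N_t/2$, so the term is at least $32b^2$. Together with (18), this proves the claim.

*Step 2: the energy contracts at the other times.* Let

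$$J_t=\frac{r_t}{\mu\beta}+bG\,\ell_{t-1},\qquad H_t=F_t+J_t .$$

By (5),

$$\mathbb E_tH_{t+1}\le H_t-\tfrac12bGr_t-b^3G\ell_{t-1}\le H_t-\tfrac13b^2J_t .$$

Also $J_t\ge bG\ell_t=\varepsilon\ell_t/64$. If $t$ is not slow, then $H_t\le65MJ_t$. With $\kappa=b^2/(195M)$ and $\chi_t$ the indicator that $t$ is not slow, we obtain

$$\mathbb E_tH_{t+1}\le(1-\kappa\chi_t)H_t .$$

*Step 3: localization.* Fix $t_0$, and let $\tau$ be the first $t\ge t_0$ with $F_t<0$. For $t\ge t_0$, put

$$Y_t=\mathbf 1_{\{t<\tau\}}\,H_t\prod_{s=t_0}^{t-1}(1-\kappa\chi_s)^{-1}.$$

The event $\{t+1<\tau\}$ belongs to $\mathcal F_t$, because $\theta_{t+1}$ is $\mathcal F_t$-measurable. Thus $Y_t$ is a nonnegative supermartingale and is almost surely bounded. This holds for all $t_0$ simultaneously.

On $\mathcal A$ we have $\tau=\infty$ for some $t_0$, and Step 1 gives $\limsup_tt^{-1}\log H_t\le-\kappa/2$. Finally, $r_t\le\beta H_t$ for large $t$ and $\|\theta_t-\theta_\infty\|\le\sum_{s\ge t}r_s$. This proves (10). ∎

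### A.5 Proofs of the Corollaries

We first record two facts.

*Vector fields.* A 1-Lipschitz map $V:\mathbb R^D\to\mathbb R^D$ defines the test sequence $(V(\theta_t),\|V(\theta_t)\|)$. Suppose that $\phi$ is $G$-Lipschitz and that $\nabla f\cdot V\ge\phi$ almost everywhere within distance $2r_t$ of $\theta_t$. Then

$$\nabla f(y_t)\cdot V(\theta_t)\ge\phi(y_t)-2Gr_t\ge\phi(\theta_t)-4Gr_t,$$

and so

$$A_t\ge\phi(\theta_t). \tag{19}$$

*The proximal residual.* For $L$-weakly convex $f$, let $\hat\theta$ minimize $f(y)+L\|y-\theta\|^2$, and put $P(\theta)=\theta-\hat\theta$. Then $2LP(\theta)\in\partial f(\hat\theta)$. Weak convexity gives

$$(\xi-\xi')\cdot(y-y')\ge-L\|y-y'\|^2\qquad\text{for }\xi\in\partial f(y),\ \xi'\in\partial f(y').$$

Applied at $\theta$ and $\hat\theta$, this yields $\nabla f\cdot P\ge L\|P\|^2$ wherever $\nabla f$ exists. Applied at $\hat\theta$ and $\hat\theta'$, it yields

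$$2\big(P(\theta)-P(\theta')\big)\cdot(\hat\theta-\hat\theta')+\|\hat\theta-\hat\theta'\|^2\ge0 .$$

Adding $\|P(\theta)-P(\theta')\|^2$ to both sides shows that $P$ is 1-Lipschitz.

*Corollary 1.* Part (a) is (9) with $\delta=\varepsilon/L$.

For (b), let $\delta=\varepsilon/L$ again. Let $V$ have the direction of $P$ and the norm $\min\{(\|P\|-\delta)_+,\delta\}$. It is obtained from $P$ by soft thresholding and projection, so it is 1-Lipschitz. Moreover,

$$\nabla f\cdot V\ge L\|P\|\|V\|\ge\varepsilon\|V\| .$$

By (19), Lemma 3 applies, with $w_1\le\delta$. If $\|P(\theta_t)\|\le2\delta$, then $\hat\theta_t$ shows that $\theta_t$ is not exceptional. Every exceptional iterate therefore has $w_t=\delta$, and dividing (7) by $\delta$ gives the bound. ∎

*Corollary 2.* It suffices to find a 1-Lipschitz map $V$ and a level $c$ such that, almost everywhere near the limit,

$$\nabla f\cdot V\ge\tfrac12(f-c)\ge\varepsilon\|V\|. \tag{20}$$

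Indeed, since $r_t\to0$, (19) with $\phi=\max\{\varepsilon\|V\|,(f-c)/2\}$ then verifies the condition of Theorem 2 with $M=2$.

(a) Locally Lipschitz semialgebraic functions are semismooth [7]. In particular, as $y\to\theta^*$ through points of differentiability,

$$\nabla f(y)\cdot(y-\theta^*)=f(y)-f(\theta^*)+o(\|y-\theta^*\|).$$

Near an $\alpha$-sharp local minimizer $\theta^*$, this gives (20) with $V(y)=y-\theta^*$ and $c=f(\theta^*)$. Strict local minimizers form a countable set, so Theorem 2 applies to all of them outside a single null event.

(b) Take $V=P$ and $c=f^*$. Suppose that $q=\operatorname{dist}(\theta,\Theta^*)<\alpha/(2L)$. Comparing $\hat\theta$ with a nearest minimizer gives $\|P(\theta)\|\le q$ and

$$\alpha\big(q-\|P(\theta)\|\big)\le f(\hat\theta)-f^*\le L\big(q^2-\|P(\theta)\|^2\big)\le2Lq\big(q-\|P(\theta)\|\big).$$

Hence $\|P(\theta)\|=q$ and $f(\hat\theta)=f^*$. By weak convexity and sharpness,

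$$\nabla f(\theta)\cdot P(\theta)\ge f(\theta)-f^*-\tfrac L2q^2\ge\tfrac12\big(f(\theta)-f^*\big)\ge\varepsilon q,$$

which is (20).

If $f$ is convex and $\alpha$-sharp, every subgradient outside $\Theta^*$ has norm at least $\alpha>\varepsilon$. Theorem 1 then gives $\theta_\infty\in\Theta^*$ almost surely. ∎

*Corollary 3.* Since $\varepsilon<\alpha_f$, every $\varepsilon$-stationary point is stationary. The first claim follows from Theorem 1.

Choose closed full-dimensional convex polyhedra $Q_1,\dots,Q_k$ covering $\mathbb R^D$, on which $f$ is affine with gradients $\xi_1,\dots,\xi_k$. With $I(\theta)=\{i:\theta\in Q_i\}$, we have $\partial f(\theta)=\operatorname{conv}\{\xi_i:i\in I(\theta)\}$. We use the following observation:

$$z\text{ stationary and }I(z)\subseteq I(z')\quad\Longrightarrow\quad f(z)=f(z'). \tag{21}$$

Indeed, $f(z')-f(z)=\xi_i\cdot(z'-z)$ for all $i\in I(z)$, and a convex combination of these $\xi_i$ vanishes. In particular, there are finitely many stationary values.

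By Hoffman's bound [16], there is a constant $\Lambda\ge1$ such that, whenever $Q_I=\bigcap_{i\in I}Q_i$ is nonempty,

$$\operatorname{dist}(\theta,Q_I)\le\Lambda\max_{i\in I}\operatorname{dist}(\theta,Q_i)\qquad\text{for all }\theta .$$

Let $\theta^*$ be stationary with value $c$. Take $\theta$ close to $\theta^*$ and $\delta$ slightly larger than $R(\theta)$. Since $R(\theta)\le\|\theta-\theta^*\|$, the ball of radius $\delta$ about $\theta$ meets only polyhedra that contain $\theta^*$. Let $I$ index the polyhedra it meets. Then $\theta^*\in Q_I$, and $\operatorname{conv}\{\xi_i:i\in I\}$ contains a vector of norm at most $\varepsilon$. Thus every point of $Q_I$ is stationary.

Points $z\in Q_I$ near $\theta^*$ have $I(z)\subseteq I(\theta^*)$, so $f(z)=c$ by (21). Since $f$ is affine on the convex set $Q_I$, it equals $c$ on all of $Q_I$. Hoffman's bound gives $f(\theta)-c\le G\Lambda\delta$. Letting $\delta\downarrow R(\theta)$, we obtain

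$$f(\theta)-c\le G\Lambda\,R(\theta)\qquad\text{near }\theta^*. \tag{22}$$

Now use the test sequence (17) with $\rho=R$. If $\theta_\infty$ is a local minimizer with value $c$, then eventually $f(\theta_t)\ge c$. By (22), eventually also

$$A_t\ge\varepsilon w_t\ge\frac{\varepsilon\,(f(\theta_t)-c)}{15G\Lambda}.$$

Apply Theorem 2 with $M=15G\Lambda/\varepsilon$ to each of the finitely many stationary values. ∎

### A.6 Proof of Proposition 1

(a) We have $G\eta_t\le|d_{t+1}|+\bar\gamma|d_t|$ and $|d_{t+1}|\le R(\theta_t)+R(\theta_{t+1})$. If $\sum_t\eta_t=\infty$, the radii therefore have infinite sum for every $c$.

Otherwise $\bar\gamma<1$, and $\sum_t|d_t|\le G\sum_t\eta_t/(1-\bar\gamma)$. Choose $c$ farther than this from $\theta_1$. Then $R(\theta_t)$ is bounded away from zero.

(b) Draw $c$ uniformly from $[0,1]$. Let $\mathbb P$ be the joint law of $c$ and the first $t$ iterations. Let $\mathbb Q$ be that law when the oracle returns fair random signs times $G$. Each answer contributes at most $\alpha^2/G^2$ to the relative entropy of $\mathbb P$ with respect to $\mathbb Q$.

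Under $\mathbb Q$, the iterate is independent of $c$. The event $E_t=\{|\theta_t-c|\le\exp(-\lambda t)\}$ thus has $\mathbb Q(E_t)\le2\exp(-\lambda t)$. The data processing inequality gives

$$\mathbb P(E_t)\,(\lambda t-\log2)\le t\alpha^2/G^2+\log2 .$$

Hence $\limsup_t\mathbb P(E_t)<1$. It follows that $E_t$ cannot hold eventually with probability one for every $c$. ∎
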